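\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, fullpage, booktabs}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The Flow Sets of Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seen from its terminals, a network with gains and capacities is a single convex set of allowable flows. In this paper, we ask which sets come from planar networks with the terminals on the outer face, and we answer this question for polyhedra. A polyhedral flow set comes from such a network exactly when each bounded one-dimensional face changes only two coordinates and no two-dimensional face is a `crossing' parallelogram. A set that fails this test cannot even be approximated by planar networks with arbitrary convex edges. We then show that, when all marginal exchange rates are positive, a planar flow set on $n$ terminals is determined by $n-2$ of its three-dimensional sections, and that all compatible choices of these sections occur. The facets of the sections serve as the nodes of the network. As a consequence, we find exactly which three-node edges can be split into ordinary ones.
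\end{abstract}

\section{Introduction}
Power lines, pipelines, and markets all return something other than what is put into them. Diamandis, Angeris, and Edelman~\cite{DAE} model such an edge by the convex set of flows that it allows. Diamandis and Angeris~\cite{DA} give rules for combining these sets, under which an entire network collapses to one `aggregate edge'. Here we run these rules backwards. Given only the aggregate edge, can we tell whether it splits into two-node edges, wired together in the plane with no crossings?

Questions of this type have clean answers for several kinds of networks with terminals on the outer face. For linear resistors, the answer is a sign condition on minors~\cite{CGV, CIM}. For shortest paths, which correspond to gains without capacities, Chen and Tan~\cite{CT} show that a Monge inequality is necessary and sufficient. (See~\cite{LTY} for an efficient construction.) For capacities without gains, the relevant polytopes are the polypositroids of Lam and Postnikov~\cite{LP}, and three-terminal networks are known to have planar equivalents~\cite{CE}. The closest result to ours is the equality of the positive Dressian and the positive tropical Grassmannian~\cite{SW, ALS}; see also~\cite{DKK}. It describes the optimal costs of systems of disjoint paths in a planar network, by a condition that can be tested on two-dimensional faces~\cite{LPW}.

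That result rests on conserved integer flows, whose costs obey the tropical Pl\"ucker relations. When edges have both gains and capacities, there is no lattice of unit flows and these relations are unavailable. In this setting we know only of a necessary condition, due to Fujishige, Makino, Takabatake, and Kashiwabara~\cite{FMTK}, which does not involve planarity. Even for lossless networks with crossings allowed, that condition is not sufficient~\cite{ZCJ}.

We first show that forbidding one more face, the crossing parallelogram, gives an exact description of the polyhedral flow sets of planar networks, for any number of terminals. Second, we show that these sets can be glued freely, and uniquely, from three-terminal pieces when all exchange rates are positive. Finally, we characterize the three-node edges, polyhedral or not, that networks of two-node edges can approximate.

Several ideas are borrowed. The plan of building a network that matches part of the data, and then showing that this part determines the rest, follows Speyer and Williams~\cite{SW}, and our routing imitates the paths in their grid graph. Gluing along a triangulation is modeled on hives~\cite{KTW} and on~\cite{FG}. Noncrossing partitions play the role that they play for positroids in~\cite{ARW}. The new ingredients are a sweeping argument that replaces the Pl\"ucker relations, and a network on the facets of a polytope, together with explicit optimal prices for it.

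\paragraph{Outline.}
Section~\ref{sec:setup} states the results. In section~\ref{sec:faces}, we collect some facts about faces and prove that the test is necessary. We prove uniqueness of the gluing in section~\ref{sec:unique} and build the network in section~\ref{sec:network}. Two limiting arguments are left to the appendices.

\section{Problem set up}\label{sec:setup}
In this section, we define aggregate sets, state the three results, and give a few examples.

\subsection{Problem definition}\label{sec:def}
A \emph{network} has finitely many nodes. The first $n \ge 3$ are \emph{terminals} and the rest are \emph{internal}. Each edge $e$ is incident to one or two nodes, picked out by a selector matrix $A_e$, and has a nonempty, closed, convex, downward closed set $T_e$ of allowable flows. Positive entries are flows into nodes. The \emph{aggregate set} of the network, which we assume is nonempty, is
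\[
    S = \Big\{y \in \reals^n \;\Big|\; (y, 0) \le \sum_e A_e x_e ~\text{for some}~ x_e \in T_e\Big\}.
\]
The network is \emph{planar} if it can be drawn in a disk without crossings, with the terminals $1, \dots, n$ in order on the boundary.

A \emph{polyhedral flow set} is the downward closure of a polytope. The support function of a set $T$ is $f(\nu) = \sup_{y \in T}\nu^Ty$. We say that $T$ is a \emph{limit} of a sequence of sets if their support functions converge to $f$ at every $\nu > 0$.

\paragraph{Linear networks.}
An \emph{arc} from $u$ to $v$, with gain $\gamma > 0$ and finite capacity $c$, takes any amount $t \in [0,c]$ from $u$ and delivers $\gamma t$ to $v$. A \emph{supply} is a one-node edge $(-\infty, b]$. A network is \emph{linear} if it consists of arcs and supplies. Its aggregate set is then a polyhedral flow set.

Given a feasible flow $\bar t$, the \emph{residual network} replaces each arc by a forward arc of gain $\gamma$ and capacity $c - \bar t$, and a backward arc of gain $1/\gamma$ and capacity $\gamma \bar t$. It replaces the supply at each node by the amount that $\bar t$ leaves there. This changes neither the aggregate set nor planarity. In particular, if $0 \in S$, we can make all supplies nonnegative, so that every edge set contains zero, as~\cite{DA} requires. We therefore translate sets freely.

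\paragraph{Prices.}
If the edge sets are polyhedral flow sets with support functions $f_e$, linear programming duality gives the support function of $S$ as
\begin{equation}\label{eq:dual}
    f(\nu) = \min\Big\{\Phi(\mu) = \sum_e f_e(A_e^T\mu) \;\Big|\; \mu \ge 0,~ \mu_j = \nu_j ~\text{for}~ j = 1, \dots, n\Big\}.
\end{equation}
An arc contributes $c(\gamma\mu_v - \mu_u)_+$ to $\Phi$. We call it \emph{profitable}, \emph{neutral}, or \emph{unprofitable} when $\gamma\mu_v - \mu_u$ is positive, zero, or negative. A feasible flow and prices $\mu$ are both optimal exactly when profitable arcs are full, unprofitable arcs are empty, and nothing is left at any internal node of positive price.

\paragraph{Noncrossing sets.}
A face of a polyhedron is \emph{efficient} if it is the set of maximizers of $\nu^Ty$ for some $\nu > 0$. For a polyhedral flow set, these are the bounded faces. Two disjoint pairs of terminals \emph{cross} if the chords joining them cross. A polytope or a polyhedral flow set is \emph{noncrossing} if it has the following two properties:
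\begin{enumerate}
    \item[(A)] The direction of every efficient 1-face has only two nonzero entries.
    \item[(B)] No efficient 2-face is a parallelogram whose two directions have crossing supports.
\end{enumerate}

\paragraph{Liquid polytopes.}
We call a polytope \emph{liquid} if it has the form
\[
    P = \{y \in \reals^n_+ \mid z^Ty \le 1 ~\text{for all}~ z \in Z\},
\]
where $Z$ is a finite nonempty set of strictly positive vectors. In words, flow at any terminal can be exchanged for a positive amount at any other. The \emph{frontier} of $P$ is the part where some $z^Ty = 1$, and the efficient faces are those in the frontier. The \emph{section} of $P$ on a set $I$ of terminals is $\{y \in P \mid y_j = 0 \text{ for } j \notin I\}$, viewed in $\reals^I$. It is liquid and equals the projection of $P$. Since it is a face of $P$, it is noncrossing whenever $P$ is.

\subsection{Results}
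\paragraph{Theorem 1: characterization.}
\emph{For a polyhedral flow set $T \subseteq \reals^n$, the following are equivalent.
\begin{enumerate}
    \item $T$ is noncrossing.
    \item $T$ is the aggregate set of a planar linear network.
    \item $T$ is a limit of aggregate sets of planar networks with arbitrary convex edges.
\end{enumerate}}

\paragraph{Theorem 2: gluing.}
\emph{Triangulate the polygon with vertices $1, \dots, n$. For each triangle $I$, choose a liquid polytope in $\reals^I$ satisfying (A), such that triangles with a common side have the same section on that side. Then exactly one noncrossing liquid polytope $P \subseteq \reals^n$ has these sections. If $P$ has $N$ efficient facets, then $P - \reals^n_+$ is the aggregate set of a planar linear network with $O(nN)$ nodes and arcs.}

\paragraph{Corollary: three-node edges.}
\emph{A closed, convex, downward closed set $T \subseteq \reals^3$, with support function $f$ finite on $\reals^3_{++}$, is a limit of aggregate sets of networks if and only if $f$ is submodular there. The networks can be taken planar and linear. If $T$ is a polyhedral flow set, one such network gives $T$ exactly.}

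\paragraph{Interpretation.}
Submodularity of $f$ is the gross substitutes property: raising the price at one terminal never raises the optimal output at another. Condition (B) says that there are no prices at which the only remaining freedom is to make two independent trades whose routes would have to cross. By the corollary, every three-terminal linear network, however far from planar, has an exact planar equivalent.

\paragraph{Examples.}
An edge that combines one unit from each of two nodes into one unit at a third violates (A). Two separate arcs, from $1$ to $3$ and from $2$ to $4$, satisfy (A) but violate (B). To see why theorem~2 needs liquidity, compare the cube $[0,1]^4$ with its intersection with $\{\ones^Ty \le 3\}$. Both come from stars with a supply at the center, and they have the same three-dimensional sections.

\section{Faces of flow sets}\label{sec:faces}
\subsection{Basic properties}\label{sec:basic}
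\paragraph{Submodularity.}
A polyhedral flow set satisfies (A) if and only if
\begin{equation}\label{eq:submod}
    f(\nu) + f(\nu') \ge f(\nu \vee \nu') + f(\nu \wedge \nu') \quad \text{for all}~ \nu, \nu' \ge 0,
\end{equation}
where $\vee$ and $\wedge$ are the entrywise maximum and minimum~\cite{FMTK}. Indeed, on the open orthant, the distributional Hessian of $f$ has one term for each efficient 1-face. If the face has direction $d$, the term is $dd^T$ times a positive measure on its normal cone. So $f$ is submodular exactly when $d_id_j \le 0$ for all such $d$ and all $i \ne j$. Since $d$ is orthogonal to a positive vector, this is (A). In particular, the support function of a polyhedral two-node edge is always submodular.

\paragraph{Base polytopes.}
Let $F$ be a polytope in a hyperplane with normal $\nu > 0$, and suppose that the directions of its 1-faces have two nonzero entries. After scaling coordinate $j$ by $\nu_j$, it is the base polytope of a submodular function. Call a set $X$ of indices \emph{tight} at $y \in F$ if $y$ maximizes $\sum_{j \in X}\nu_jy_j$ over $F$, and write $a \to c$ for the direction $e_c/\nu_c - e_a/\nu_a$. We use three standard facts~\cite[\S3.3, \S17]{Fuj}.
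\begin{enumerate}
    \item[(F1)] The direction $a \to c$ is feasible at $y$ if and only if no tight set contains $c$ but not $a$.
    \item[(F2)] Every feasible direction $d$ at $y$ is a nonnegative combination of feasible directions $a \to c$ with $d_a < 0 < d_c$.
    \item[(F3)] If $\sum_{j \in X}\nu_jy_j$ is constant on $F$, then $F$ is the product of its projections on $X$ and on the complement of $X$.
\end{enumerate}

\paragraph{Partitions.}
We say that a face orthogonal to $\nu > 0$ \emph{has partition} $\Pi$ if its space of directions is
\[
    \Big\{d \;\Big|\; \sum_{j \in B}\nu_jd_j = 0 ~\text{for every block}~ B \in \Pi\Big\}.
\]
The partition is unique and does not depend on the choice of $\nu$. It is \emph{noncrossing} if no pair from one block crosses a pair from another. We claim that \emph{(A) and (B) hold if and only if every efficient face has a noncrossing partition.}

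The `if' direction follows by looking at faces of dimension one and two. For the converse, let $F$ be an efficient face, and draw a chord for the support of each of its 1-faces. The directions of the 1-faces span those of $F$, so the connected components of this drawing, as a graph, form a partition for $F$. If two blocks cross, then a chord of one crosses a chord of the other. By (F3), $F$ is a product over the blocks. It therefore has a face that is the product of the two corresponding segments, which contradicts (B).

\subsection{Planar networks are noncrossing}\label{sec:necessary}
We now show that statement 3 of theorem~1 implies statement 1. We do this by proving inequalities among finitely many values of $f$, which pass to limits. We may assume that the edges are polyhedral: keeping the downward closed convex hull of finitely many suitable flows on each edge changes these values arbitrarily little.

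\paragraph{Swapping prices.}
Let $\mu$ and $\mu'$ be two vectors of node prices, and let $W$ be a union of connected components of the subgraph induced on $\{v \mid \mu_v > \mu_v'\}$. Exchanging $\mu$ and $\mu'$ on $W$ does not increase $\Phi(\mu) + \Phi(\mu')$. To see this, note that only edges with one end in $W$ and one end outside it matter. At the outer end we have $\mu \le \mu'$, so the exchange replaces the two price vectors on the edge by their minimum and maximum, and $f_e$ is submodular.

Taking $\mu$ and $\mu'$ optimal in~\eqref{eq:dual}, and $W$ as large as possible, proves~\eqref{eq:submod}, and hence (A). This step does not use planarity.

\paragraph{The parallelogram.}
Let $\{a,c\}$ cross $\{b,d\}$, and fix $\nu > 0$ and $t > 0$. For $X \subseteq \{a,b,c,d\}$, let $\nu^X$ be $\nu$ with the entries in $X$ multiplied by $1+t$, and set
\[
    g(X) = f(\nu^X) + f(\nu^{\{a,b,c,d\} \setminus X}).
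\]
Let $\mu$ and $\mu'$ be optimal for $\nu^{\{a,c\}}$ and $\nu^{\{b,d\}}$. In a planar network, we cannot have both a path from $a$ to $c$ in $\{\mu > \mu'\}$ and a path from $b$ to $d$ in $\{\mu < \mu'\}$. If the first is missing, swap on the component of $c$. Otherwise, swap on the component of $d$. This gives
\begin{equation}\label{eq:four}
    g(\{a,c\}) \ge \min\{g(\{a\}),\, g(\{b\})\}.
\end{equation}

Now suppose that $\nu$ exposes a parallelogram of $T$ with supports $\{a,c\}$ and $\{b,d\}$. For small $t$, each $f(\nu^X)$ is attained on this face. Then $g(X)$ is a constant, plus a positive amount if $X$ separates $a$ from $c$, plus a positive amount if $X$ separates $b$ from $d$. This violates~\eqref{eq:four}, so (B) holds.

\subsection{Making a set liquid}\label{sec:ring}
We can make a set liquid by adding a ring of very lossy arcs. For $0 < \eps < 1$, let $C_\eps$ be the cone generated by the vectors $\eps e_{j \pm 1} - e_j$, with indices modulo $n$. Let $T$ be a noncrossing polyhedral flow set with $0$ in its interior, and define
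\[
    T^\eps = (T + C_\eps) \cap \reals^n_+.
\]
We claim that \emph{$T^\eps$ is a noncrossing liquid polytope, its number of facets is bounded independently of $\eps$, and it decreases to $T \cap \reals^n_+$ as $\eps \to 0$.}

\paragraph{Proof.}
Write $Q = T + C_\eps$. A nonzero outer normal $\nu$ of $Q$ satisfies $\nu \ge 0$ and $\nu_j \ge \eps\nu_{j\pm1}$, so it is strictly positive. Hence $T^\eps$ is liquid. The number of points and rays that generate $Q$ does not depend on $\eps$, which bounds the number of facets.

The face of $Q$ exposed by $\nu$ is the sum of the faces of $T$ and $C_\eps$ exposed by $\nu$. Its partition comes from that of the face of $T$ by merging blocks that contain neighboring terminals. No chord crosses a chord between neighbors, so the partition remains noncrossing.

Next, take an efficient face of $T^\eps$ and a point $y$ in its relative interior. The point $y$ lies in the relative interior of a proper face of $Q$. The directions of the first face are those of the second that vanish wherever $y$ does. Its partition is therefore obtained by splitting off the indices with $y_j = 0$ as singletons, and is again noncrossing.

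Finally, write a point $y \in T^\eps$ as $x \in T$ plus generators of total weight $\lambda$. Then $0 \le \ones^Ty \le f(\ones) - (1-\eps)\lambda$, so
\[
    y \le x + \frac{\eps f(\ones)}{1-\eps}\ones.
\]
The sets $T^\eps$ are nested since $T$ is downward closed, and this bound shows that their intersection is $T \cap \reals^n_+$.

\section{Uniqueness}\label{sec:unique}
In this section, we prove the uniqueness part of theorem~2. We sweep a hyperplane across the polytope and show that the part behind the hyperplane always determines the part just ahead of it.

\subsection{Exchange rates}
Let $P$ be a noncrossing liquid polytope, let $y$ be on its frontier, and let $D$ be the cone of feasible directions at $y$. Call $z \in Z$ \emph{active} if $z^Ty = 1$. For $y_a > 0$ and $c \ne a$, define the \emph{exchange rate}
\[
    r_{ac} = \max\{\rho \mid \rho e_c - e_a \in D\} = \min_{z~\text{active}} z_a/z_c,
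\]
and set $d_{ac} = r_{ac}e_c - e_a$. In the face exposed by an active $z$, the direction $a \to c$ is feasible exactly when $z^Td_{ac} = 0$, and it is then a multiple of $d_{ac}$.

\paragraph{Rates determine the cone.}
The cone $D$ is generated by the vectors $d_{ac}$ and $-e_a$ with $y_a > 0$. Indeed, given $d \in D$, fix $a$ with $y_a > 0$ and increase $d_a$ until $z^Td = 0$ for some active $z$. Then apply (F2) to the face exposed by $z$.

\paragraph{Parallel exchanges.}
The next property says that certain exchanges do not affect each other's rates. \emph{Let $y_a, y_k > 0$, with $\{a,k\}$ disjoint from $\{b,c\}$. Suppose that $a = k$, or $b = c$, or $\{a,b\}$ crosses $\{k,c\}$. Then, for every $M > 0$,}
\begin{equation}\label{eq:parallel}
    r_{ac} = \max\{\rho \mid Md_{kb} + \rho e_c - e_a \in D\}.
\end{equation}

\paragraph{Proof.}
The value $\rho = r_{ac}$ is feasible since $D$ is a convex cone. Let $\rho$ be maximal and let $d$ be the corresponding direction. Then $z^Td = 0$ for some active $z$, and we work in the face exposed by $z$. It suffices to show that $k \to b$ and $a \to c$ are both feasible in this face, for then $z^Td = 0$ gives $\rho = z_a/z_c = r_{ac}$.

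Decompose $d$ using (F2). If $a = k$ or $b = c$, both directions must appear. In the crossing case, suppose that one of them is infeasible. Then the decomposition must use both $a \to b$ and $k \to c$. By (F1), some tight set $X$ blocks the infeasible direction but neither of these two. So $X$ contains one of the pairs $\{a,b\}$ and $\{k,c\}$ and misses the other. On the face where $X$ is tight, both $a \to b$ and $k \to c$ are still feasible, while $\sum_{j \in X}z_jy_j$ is constant. The two pairs thus lie in two different blocks of the partition of this face. They cross, which contradicts \S\ref{sec:basic}.

\subsection{The sweep}
Let $i$ and $k$ be distinct terminals that are not neighbors. We claim that \emph{two noncrossing liquid polytopes $P$ and $P'$ that agree on $\{y_i = 0\}$ and on $\{y_k = 0\}$ are equal.}

Suppose not, and let $y$ minimize $y_i + y_k$ over the closure of their symmetric difference. Call a direction $d$ \emph{backward} if $d_i + d_k < 0$. The two polytopes agree at all points reached from $y$ by a positive step in a backward direction.

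\paragraph{The point is on both frontiers.}
The point $y$ is below, on, or above the frontier of each polytope. We check that its position is the same for both. If $y_k = 0$, this holds by hypothesis. If $y_k > 0$, then $y \in P$ exactly when $y - te_k \in P$ for all small $t > 0$. Given that $y \in P$, and fixing $b \notin \{i,k\}$, the point is on the frontier exactly when $\rho e_b - e_k$ is infeasible for large $\rho$. Both tests use only backward directions. Since $P$ and $P'$ differ arbitrarily close to $y$, it must lie on both frontiers.

\paragraph{The rates agree.}
Write $r$ and $r'$ for the exchange rates of $P$ and $P'$ at $y$. Let $y_a > 0$ and $c \notin \{a, k\}$. If $y_k = 0$, the directions $\rho e_c - e_a$ stay in $\{y_k = 0\}$, so $r_{ac} = r'_{ac}$.

If $y_k > 0$, we choose $b \notin \{i,k\}$ so that~\eqref{eq:parallel} applies. When $c \ne i$, take $b = c$. When $c = i$, take $b$ on the side of the chord $\{i,k\}$ opposite to $a$, or on either side if $a = k$. This is possible because $i$ and $k$ are not neighbors. The directions $\rho e_b - e_k$ are backward, so $d_{kb}$ is the same for both polytopes. Now let $\rho = \max\{r_{ac}, r'_{ac}\}$ and $M > \rho$. The direction
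\[
    Md_{kb} + \rho e_c - e_a
\]
is backward and is feasible for one polytope, hence for both. By~\eqref{eq:parallel}, $r_{ac} = r'_{ac}$.

Exchanging the roles of $i$ and $k$ covers the case $c = k$. All rates agree, so the two cones of feasible directions agree. The polytopes then coincide near $y$, a contradiction.

\paragraph{Triangulations.}
A triangulation with $n \ge 4$ has two vertices $i$ and $k$, not neighbors, each of which lies in only one triangle. Removing either one leaves a triangulated polygon. By induction, the sections on the triangles determine the sections $\{y_i = 0\}$ and $\{y_k = 0\}$, and so they determine $P$.

\section{The network}\label{sec:network}
We first treat the triangulation whose triangles are $\{1, q-1, q\}$, for $q = 3, \dots, n$. Let $P_q$ be the given polytopes. They share a largest value $h$ of $y_1$.

\paragraph{High level outline.}
We build a planar linear network whose aggregate set $S$ has the following property, for every $q$ and every efficient facet $F_0 = \{y \in P_q \mid \nu^Ty = 1\}$:
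\begin{equation}\label{eq:goal}
    F_0 \subseteq S, \quad \text{and $\nu$ extends to some $\hat\nu \in \reals^n_{++}$ with $\hat\nu^Ty \le 1$ on $S$.}
\end{equation}
The first half is proved by giving a flow, and the second by giving prices. Uniqueness then identifies all of $S$.

\subsection{Construction}
Let $\Sigma_q$ be the frontier of $P_q$. For $j = 2, \dots, n$, let $\Gamma_j$ be the frontier of the section on $\{1,j\}$. This is a polygonal line ending at $he_1$, and, thinking of an order book, we call its segments \emph{ticks}. Writing $p = q-1$ throughout, $\Sigma_q$ is a curved triangle with sides $\Gamma_p$, $\Gamma_q$, and a third side in $\{y_1 = 0\}$.

\paragraph{Nodes.}
There is an internal node for each facet in each $\Sigma_q$ and for each tick. We call these facets and ticks \emph{cells}. Each cell has an outer normal $z$, with three positive entries for a facet and two for a tick. Its other entries are zero. Terminal $j$ is given the vector $z = e_j$.

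It helps to think of the flow at a node as money, with one unit of `good $l$' worth $z_l$. An arc from $F$ to $G$ \emph{carries good $l$} if it takes $tz_l^F$ from $F$ and delivers $tz_l^G$ to $G$. We state its capacity as a bound on $t$. Rescaling the normal of a cell only changes the unit of money at that node.

\paragraph{Walls.}
By (A), exactly one of $y_1, y_p, y_q$ is constant on each 1-face of $\Sigma_q$. If it is $y_l$, we call the 1-face a \emph{wall of type $l$}. Its \emph{width} is the length of the range of $y_1$ on it. We ignore the walls in $\{y_1 = 0\}$. Every other wall lies between a \emph{high} cell, on the side of larger $y_l$, and a \emph{low} cell. For a wall in $\Gamma_p$ or $\Gamma_q$, the low cell is taken to be the tick.

Both normals are orthogonal to the wall, so we can scale them to agree in the two entries other than $l$. Both support $P_q$ along the wall. Comparing them at a point of the high cell off the wall then gives
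\begin{equation}\label{eq:wall}
    z_l^{\rm high} \ge z_l^{\rm low}.
\end{equation}

\paragraph{Arcs.}
We place one arc across each wall of each $\Sigma_q$, as follows.
\begin{center}
\begin{tabular}{@{}llll@{}}
    \toprule
    type & direction & carries & capacity \\
    \midrule
    $1$ & low to high & good $q$ & large \\
    $q$ & low to high & good $1$ & width of the wall \\
    $p$ & high to low & good $1$ & width of the wall \\
    \bottomrule
\end{tabular}
\end{center}
Here `large' means larger than every coordinate of every $P_q$. Terminal $1$ has supply $h$. It has an arc carrying good $1$ to each tick of $\Gamma_2$, with capacity equal to the width of the tick. Finally, the ticks of each $\Gamma_j$, in order of increasing $y_1$ and followed by terminal $j$, are joined in a directed path of large capacity that carries good $j$.

\paragraph{Planarity.}
Draw the paths for $\Gamma_2, \dots, \Gamma_n$ as columns, from left to right, with their terminals at the bottom. Between columns $p$ and $q$, draw the planar dual of the tiling $\Sigma_q$. Place terminal $1$ on the left. This drawing has no crossings.

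\subsection{Flows}
Fix $q$ and $F_0$ as in~\eqref{eq:goal}. Choose $\bar y$ in the relative interior of $F_0$ such that none of its three coordinates equals the corresponding coordinate of a vertex of $P_q$. Such points are dense in $F_0$, so for the first half of~\eqref{eq:goal} it suffices to produce $\bar y$.

Let $t_0 \in (\bar y_1, h)$ be the value of $y_1$ at the point of $\Gamma_p$ where $y_p = \bar y_p$. We describe the flow as a superposition of paths, ignoring the finitely many that meet a vertex. For each $t \in (\bar y_1, h)$, send $dt$ units of good $1$ from terminal $1$ along the level line $y_1 = t$, across the triangles to the left of $\Gamma_p$, until it reaches a tick of $\Gamma_p$.
\begin{itemize}
    \item If $t > t_0$, convert it to good $p$ at this tick and send it down the column to terminal $p$.
    \item If $t < t_0$, continue along the level line into $\Sigma_q$, up to the point $(y_1, y_p, y_q) = (t, \bar y_p, s)$. Convert it there to $|ds|$ units of good $q$. Follow the level line $y_q = s$ toward larger $y_1$ until it reaches $\Gamma_q$, and go down the column to terminal $q$.
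\end{itemize}
Each conversion conserves money, because the normal of a cell is orthogonal to displacements within it. Terminal $1$ keeps $\bar y_1$, while terminals $p$ and $q$ receive $\bar y_p$ and $\bar y_q$.

\paragraph{Feasibility.}
Each level line crosses a wall at most once, and does so in the direction of its arc. So good $1$ uses at most the width of any wall. Within $\Sigma_q$, goods $1$ and $q$ sweep out the regions
\[
    R_1 = \{y_1 > \bar y_1,~ y_p > \bar y_p\} \qquad \text{and} \qquad R_q = \{y_p < \bar y_p,~ y_q < \bar y_q\}.
\]
Good $q$ crosses walls of types $1$ and $p$. On a wall of type $p$, the two cells have the same ratio $z_q/z_1$. Its arc may therefore also be viewed as carrying good $q$, with capacity equal to the length of the range of $y_q$ on the wall. Since $y_p$ is constant on the wall, it meets at most one of $R_1$ and $R_q$. The flow is thus feasible. We also see that, in $\Sigma_q$,
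\begin{itemize}
    \item an arc of type $q$ is empty unless its wall meets $R_1$;
    \item an arc of type $1$ is empty unless its wall meets $R_q$;
    \item an arc of type $p$ is full unless its wall has a point outside $R_1 \cup R_q$.
\end{itemize}

\subsection{Prices}
Let $F$ be a facet in $\Sigma_q$, or a tick of $\Gamma_p$ or $\Gamma_q$, with normal $z$. For $l = 1, p, q$, set $m_l = \nu_l/z_l \in (0, \infty]$. We give this node the price
\begin{equation}\label{eq:price}
    \mu_F = \min\{\max\{m_1, m_p\},\, m_q\}.
\end{equation}
Equivalently, $\mu_F = \min\{m, m_q\}$, where $m$ is the median of $m_1, m_p, m_q$, which is finite. Good $l$ costs $\mu_Fz_l$ at this node, and this cost does not depend on the scaling of $z$.

\paragraph{The median.}
The position of a cell controls the order of the $m_l$. We claim that
\begin{equation}\label{eq:median}
    m_l \le m ~\text{ if $F$ meets } \{y_l \ge \bar y_l\}, \qquad
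    m_l \ge m ~\text{ if $F$ meets } \{y_l \le \bar y_l\}.
\end{equation}
Suppose that $m_l > m$, and let $w = mz$. Then $w_l < \nu_l$, while $w \ge \nu$ in the other two entries. Let $f$ be the support function of $P_q$, which satisfies~\eqref{eq:submod}. For any $y \in F$ and $y' \in F_0$,
\[
    f(\nu) + f(w) \ge (\nu \vee w)^Ty + (\nu \wedge w)^Ty' = f(w) + f(\nu) + (\nu_l - w_l)(y_l - y_l').
\]
So $y_l \le y_l'$. Since $\bar y$ is in the relative interior of $F_0$, we may choose $y'$ with $y'_l < \bar y_l$. Hence $y_l < \bar y_l$ on all of $F$, which proves the first statement. If instead $m_l < m$, pairing $\nu \vee w$ with $y'$ and $\nu \wedge w$ with $y$ shows in the same way that $y_l > \bar y_l$ on $F$.

Points of $\Sigma_q$ in $R_1$ have $y_q < \bar y_q$, because $\nu^Ty \le \nu^T\bar y$. So~\eqref{eq:median} gives
\begin{equation}\label{eq:cases}
    \mu_F = \begin{cases}
        \max\{m_1, m_p\} & \text{if $F$ meets } R_1,\\
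        \min\{m_p, m_q\} & \text{if $F$ meets } R_q,\\
        m_q & \text{if $F$ meets } \{y_q \ge \bar y_q\},\\
        \min\{m_1, m_q\} & \text{if $F$ meets } \{y_1 \le \bar y_1,~ y_q \le \bar y_q\}.
    \end{cases}
\end{equation}

\paragraph{Arcs across the walls of $\Sigma_q$.}
Take a wall of type $l$, and scale the two normals as in~\eqref{eq:wall}. Its arc then has gain one, and the two cells differ only in $m_l$. The price~\eqref{eq:price} is nondecreasing in $m_l$, so $\mu_{\rm high} \le \mu_{\rm low}$. Arcs of types $1$ and $q$ are therefore never profitable, and arcs of type $p$ are never unprofitable.

If an arc of type $q$ is not empty, both of its cells meet $R_1$. The first line of~\eqref{eq:cases} does not involve $m_q$, so the arc is neutral. The second line shows in the same way that a nonempty arc of type $1$ is neutral. If an arc of type $p$ is not full, its wall has a point $y$ outside $R_1 \cup R_q$, and $y_p \ne \bar y_p$ by our choice of $\bar y$. Either $y_q \ge \bar y_q$, or else $y_q < \bar y_q$, which forces $y_p > \bar y_p$ and then $y_1 \le \bar y_1$. So both cells fall under the third line, or both under the fourth. Neither line involves $m_p$, and the arc is neutral.

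\paragraph{The two columns.}
On $\Gamma_q$ we have $m_p = \infty$, so good $q$ costs $\nu_q$ at every tick and the whole column is neutral. On $\Gamma_p$ we have $m_q = \infty$, so $\mu_F = m = \max\{m_1, m_p\}$. Good $p$ then costs
\[
    \max\{\nu_1z_p/z_1,\, \nu_p\},
\]
which is at least $\nu_p$ and does not increase down the column. By~\eqref{eq:median}, it equals $\nu_p$ at each tick that meets $\{y_p \le \bar y_p\}$, and only these ticks pass flow down the column. Similarly, good $1$ costs at least $\nu_1$ at each tick of $\Gamma_p$, with equality if the tick meets $\{y_1 \le \bar y_1\}$. For every other tick, the arc entering from the left is full.

\paragraph{The remaining nodes.}
Set $\mu_F = \nu_1/z_1$ for cells to the left of $\Gamma_p$. Set $\mu_F = \eta/z_1$ for cells to the right of $\Gamma_q$, where $\eta > 0$ is below the cost of good $1$ at every tick of $\Gamma_q$. The arcs leaving $\Gamma_q$ to the right are then unprofitable, and they are empty. Within each of the two regions, arcs carrying good $1$ are neutral. Arcs between cells that carry a good $j \ne 1$ are empty, and they are not profitable since $z_j/z_1$ does not increase along them. Give each terminal other than $1, p, q$ a positive price so small that its one arc, which is empty, is unprofitable.

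All of the optimality conditions in \S\ref{sec:def} now hold. So $\bar y$ maximizes $\hat\nu^Ty$ over $S$, where $\hat\nu$ lists the terminal prices. This proves~\eqref{eq:goal}.

\subsection{Putting it together}
\paragraph{Proof of theorem 2.}
The set $S$ is noncrossing by \S\ref{sec:necessary}. It contains every $P_q$, so it has $0$ in its interior. For small $\eps$, each of the finitely many vectors $\hat\nu$ in~\eqref{eq:goal} is nonpositive on $C_\eps$. By \S\ref{sec:ring}, $S^\eps$ is then a noncrossing liquid polytope whose sections are exactly the $P_q$. By section~\ref{sec:unique}, there is only one such polytope $P$. Letting $\eps \to 0$ gives $P = S \cap \reals^n_+$.

Terminal $1$ can send out at most its supply, and the other terminals send out nothing, so $S = P - \reals^n_+$. Each $P_q$ has at most $N$ efficient facets and, by Euler's formula, $O(N)$ walls. This gives the size bound. Note that the construction applies to every noncrossing liquid polytope, by starting from its own sections.

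It remains to prove existence for other triangulations. Any two are related by flips of diagonals, so suppose that existence holds after flipping the diagonal of a quadrilateral $I$. Both triangulations of a quadrilateral are of the kind just treated. Glue the two given pieces in $I$ to get a polytope $P_I$, replace them by the sections of $P_I$ on the two flipped triangles, and glue the new family. By uniqueness, the result has section $P_I$ on $I$, so it has all of the given sections.

\paragraph{Proof of theorem 1.}
Statement 2 implies statement 3, which implies statement 1 by \S\ref{sec:necessary}. Now let $T$ be noncrossing, and translate it so that its vertices are strictly positive. By \S\ref{sec:ring} and theorem~2, the sets $T^\eps - \reals^n_+$ are aggregate sets of planar linear networks of bounded size. Their limit is $(T \cap \reals^n_+) - \reals^n_+ = T$. Appendix~\ref{app:limit} shows that such a limit is itself the aggregate set of a planar linear network.

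\paragraph{Proof of the corollary.}
Submodularity is necessary by the first part of \S\ref{sec:necessary}. Condition (B) is vacuous for three terminals, so theorem~1 gives the polyhedral case. The general case follows by the approximation in appendix~\ref{app:curved}.

\section{Conclusion}
We have shown that the faces of dimension one and two decide whether a polyhedral aggregate edge splits into a planar network. For liquid sets, the network can be read directly from $n-2$ three-dimensional sections, which act as free coordinates for these sets. For three-node edges, gross substitutability is the only obstacle to splitting.

\paragraph{Future work.}
For four or more terminals, our test applies only to polyhedra. Inequalities~\eqref{eq:submod} and~\eqref{eq:four} remain necessary for curved sets, but we do not know a sufficient condition. Is it enough for the Hessian of the support function, suitably scaled, to pass the resistor test of~\cite{CIM} at every price? Also, our size bound is useful only for liquid sets, since the general case goes through a limit. It would be interesting to find the smallest network for a given set.

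\appendix

\section{Limits of networks of bounded size}\label{app:limit}
Consider a sequence of planar linear networks of bounded size, with aggregate sets $K_s - \reals^n_+$, where the polytopes $K_s \subseteq \reals^n_+$ are uniformly bounded. Suppose that the polyhedral flow set $T$ is their limit. We show that $T$ is the aggregate set of a planar linear network. The gains and capacities may be unbounded along the sequence, so we first normalize each network.

\paragraph{Bounding the gains.}
Let $\bar t$ be a flow maximizing $\ones^Ty$, with output $\bar y \in K_s$, and let $\bar\mu$ be optimal prices. Let $W$ be the set of nodes of price zero, all of which are internal. Arcs leaving $W$ are full, and arcs entering $W$ are empty. So resetting any feasible flow to $\bar t$ on all arcs that touch $W$ keeps it feasible and lowers no output. We may thus delete $W$ and count its deliveries as supplies.

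The remaining internal nodes have positive prices, so $\bar t$ leaves nothing at them. The residual network therefore has supplies $\bar y$ at the terminals and no others. None of its arcs of positive capacity is profitable, and we discard the rest. Now multiply the flows at each node $v$ by $\bar\mu_v$. The terminals are unaffected, and every gain becomes at most one.

\paragraph{Bounding the capacities.}
With gains at most one, canceling flow around a directed cycle lowers the net flow at no node. So each $y \in K_s$ is produced by a flow with acyclic support. Take an arc with flow $t > 0$, and let $U$ be the set of nodes from which its tail can be reached in the support. No flow enters $U$ and the arc leaves it, so the arcs remove at least $t$ in total from $U$. As $y \ge 0$, we get $t \le \ones^T\bar y$. We may therefore cap every capacity at $\ones^T\bar y$ without changing the aggregate set.

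\paragraph{Taking the limit.}
Pass to a subsequence on which the directed graph is fixed and the gains, capacities, and supplies converge. By~\eqref{eq:dual}, the support functions have the form
\[
    f(\nu) = \nu^T\bar y + \min_\mu \sum_{e = (u,v)} c_e(\gamma_e\mu_v - \mu_u)_+.
\]
Since $\gamma_e \le 1$, truncating the prices at $\max_j \nu_j$ increases no term. The minimum can thus be taken over a fixed compact set, on which the objectives converge uniformly. So the limiting network, with arcs of gain zero deleted, has the same support function as $T$, and its aggregate set is $T$.

\section{Curved three-node edges}\label{app:curved}
Let $T \subseteq \reals^3$ be as in the corollary, with $f$ submodular. We approximate $T$ by polyhedral flow sets that satisfy (A).

\paragraph{Interpolation.}
Fix $\theta > 1$. The planes $\nu_i = \theta^k\nu_j$, for integers $k$, cut $\reals^3_{++}$ into triangular cones, spanned by points whose entries are powers of $\theta$. Let $g$ agree with $f$ at these points and be linear on each cone. (This is the Lov\'asz extension on a geometric grid.) Two adjacent cones are spanned by $\{\nu \wedge \nu', \nu \vee \nu', \nu\}$ and $\{\nu \wedge \nu', \nu \vee \nu', \nu'\}$, for some grid points $\nu$ and $\nu'$. Since $\nu + \nu' = \nu \wedge \nu' + \nu \vee \nu'$, convexity of $g$ across their common side is precisely~\eqref{eq:submod}. So $g$ is convex.

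\paragraph{Truncation.}
For a positive integer $L$, the restriction of $g$ to the cone $\{\nu \ge 0 \mid \nu_i \le \theta^L\nu_j \text{ for all } i, j\}$ is the support function of a pointed polyhedron $Q$ with strictly positive facet normals. Each 1-face of $Q$ is orthogonal to one of the planes above, so its direction has two nonzero entries. Every proper face of $Q$ therefore has a partition. As in \S\ref{sec:ring}, it follows that $Q \cap \{y \ge -R\ones\}$ is, for large $R$, a translate of a liquid polytope satisfying (A).

As $R \to \infty$, the support function of this polytope converges to $g$, locally uniformly in the interior of the cone. As $\theta \to 1$, the function $g$ converges to $f$, locally uniformly on $\reals^3_{++}$. Letting $\theta \to 1$ and $\theta^L \to \infty$, with $R$ growing fast enough, gives the required sequence.

\end{document}
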